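# FROM SCORE PRECISION TO TOP-k DECISIONS: TWO THRESHOLDS FOR PER-CLASS REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team deciding how many candidate labels to send to a second stage may have only a classifier's top-1 accuracy and per-class score histograms. Recent work shows that, at the population level, such a report can leave top-$k$ coverage ambiguous by nearly a quarter. Yet a finite report with exact real scores generically reveals the entire evaluation table. How many digits separate these two outcomes?

We show that there are two thresholds. Take $N\ge3$ classes, $n$ examples from a smooth law, and normalized scores that are multiples of $1/M$. When $M\gg n^{N-1}$, the report determines the table. When $1\ll M\ll n^{N-1}$, the full population ambiguity survives among integer tables with exactly the same report. Nevertheless, a simple counting rule estimates coverage consistently as soon as $M\gg n^{N-2}$. This order is also optimal: when $1\ll M=O(n^{N-2})$, every valid confidence interval asymptotically spans the population interval. Coverage therefore becomes estimable about $\log_2 n$ bits before it becomes certifiable.

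## 1 INTRODUCTION

An evaluator scores $n$ examples and releases one histogram of scores and binary labels for each class. A recipient wants to know how often the true label lies among the $k$ highest scores. The histograms do not say which scores came from the same example. They do leave one clue, because the scores of each example add up to one.

Anonymous (2027) describes two extremes. Population histograms and top-1 accuracy leave a worst-case ambiguity of $1/5$ at top-2 and $17/76$ at top-3, even for true posteriors. For a finite batch of exact real scores, on the other hand, almost surely only the original rows add up to one, so nothing is lost. An actual report has finitely many examples and finitely many digits. We ask: *at what precision does normalization give back the information that the report discarded?*

**Certification begins at resolution $n^{N-1}$.** Above this order, the columns can be assembled into rows in only one way. Below it, they can be reassembled, using every entry exactly once, to approximate any coverage curve that the population report allows. Exact integer programming then certifies no more than the population bounds.

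**Estimation begins a factor $n$ earlier.** Choose one entry from each column, and count the choices that form a top-$k$ hit with total score one. Subtract the same count with total score $1+1/M$, and divide by $n$. This estimates coverage once $M\gg n^{N-2}$, even if false rows far outnumber true ones. At resolution $O(n^{N-2})$, no procedure narrows the population interval.

Ignoring constants, the two thresholds for $10^4$ examples are 13 and 27 bits with three classes. With ten classes they are 106 and 120 bits.

**One bound gives both impossibility results.** We interpolate between two compatible laws and let the mixing weight be complex. Forgetting the row links causes enough cancellation to control the resulting complex measure. Analytic continuation then carries a statement that is obvious near one law over to the other. In particular, it proves that exact reassemblies exist without constructing them.

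## 2 RELATED WORK

**Per-class reports.** The report format, the coverage intervals, and the two extremes above are due to Anonymous (2027, Theorem 4.1 and Proposition G.1). That paper also notes that joint fluctuations of finite histograms may carry information. It does not quantify this effect or the precision that reconstruction requires.

**Broken samples and planted matchings.** Inference from separately shuffled lists goes back to DeGroot et al. (1971). Bai & Hsing (2005) and Jiao et al. (2025) characterize when two lists can be distinguished from independent ones, and Gong et al. (2026) study hidden linear dependence. In our problem every candidate law obeys the same linear constraint, and the task is to distinguish among them. Villani & Yang (2026) give recovery thresholds for matchings planted in random hypergraphs. Our scale $n^{N-1}$ corresponds to constant average degree, and our reconstruction bound is a standard first-moment argument. The converse must deal with $n^N$ candidate rows determined by only $nN$ numbers.

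**Additive shares.** In the split-and-mix protocol of Ishai et al. (2006), shuffled uniform shares in a finite group hide everything except their total. Balle et al. (2019) and Ghazi et al. (2020) sharpened its analysis. For $N\ge4$, the component count of Balle et al. already gives the exponent $N-2$ for uniform zero-sum rows in a group. It relies on any $N-1$ shares being independent, which fails on the simplex. Müyesser & Pokrovskiy (2022) use absorption to find exact zero-sum matchings between three random subsets of a group of order $M$, at densities down to $M^{-1/10^{100}}$. For three classes, our reassembly theorem reaches density $\omega(M^{-1/2})$, which is optimal, and prescribes the coverage curve. Our model contains a planted matching, so neither theorem implies the other.

**Borrowed techniques.** Complex Gaussian formulas for shuffled data appear in Han & Niles-Weed (2024). Our use of isoperimetry follows Borell's treatment of Gaussian chaos, as presented by Ledoux (1990). The inequality we stabilize in Lemma C.1 is a case of Finner's (1992). Polyanskiy et al. (2017) use analytic propagation of smallness in population recovery.

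## 3 REPORTS, RESOLUTION, AND COVERAGE

Fix $N\ge3$. A *row at resolution $M$* is a pair $(x,y)$ with $x\in\mathbb Z_{\ge0}^N$, $\sum_i x_i=M$, and label $y\in[N]$. Its score vector is $x/M$, and its entry in column $i$ is $(x_i,\mathbf 1\{y=i\})$. A *batch* is a multiset of $n$ rows. Its *report* consists of the $N$ column multisets and the number of top-1 hits. We write $A_k$ for the top-$k$ hit rate of a batch or a law, with ties broken by class index.

**Smooth grid laws.** A law $P$ on rows, extended by zero, is *$B$-smooth* if
$$\max_{x,y}P(x,y)\le BM^{1-N},\qquad \sum_{x,y}|P(x+\mathbf e_i-\mathbf e_j,y)-P(x,y)|\le B/M\quad(i\ne j).\tag{1}$$
Calibration is not required.

**Population laws.** Call a law $\mu$ of $(S,X)\in\Delta_N\times[N]$ *regular* if its density in the first $N-1$ score coordinates is $p(s,y)=s_y\tilde p(s,y)$, with $\tilde p$ Lipschitz and strictly positive. This includes every posterior law with a positive Lipschitz score density. Its grid version is $\mu_M(x,y)\propto p(x/M,y)$. The normalizing factor is $(1+o(1))M^{1-N}$, and $\mu_M$ is $B$-smooth with $B$ independent of $M$.

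A law is *tie-neutral* if $\Pr\{X=i\mid S\}=\Pr\{X=j\mid S\}$ almost surely on $\{S_i=S_j\}$. All posterior laws and all laws without ties qualify. Let $\mathcal C(\mu)$ consist of the tie-neutral laws that share with $\mu$ both $A_1$ and every $\mathrm{Law}(S_i,\mathbf 1\{X=i\})$. The *population interval* has endpoints
$$\underline A_k=\inf_{\nu\in\mathcal C(\mu)}A_k(\nu),\qquad \overline A_k=\sup_{\nu\in\mathcal C(\mu)}A_k(\nu).$$
For a posterior law $\mu$, it contains the posterior interval of Anonymous (2027).

**Two kinds of guarantee.** The *certified range* of a report is the range of $A_k$ over all batches with that report. A sequence of intervals $I_n$ computed from the report is *valid* if $\Pr\{A_k(P_n)\in I_n\}\to1$ for every $B$ and every sequence of $B$-smooth sampling laws $P_n$.

**The estimator.** Let $C_k(T)$ count the ways of choosing one entry from each column, with multiplicity, such that the scores sum to $T$, exactly one class is marked true, and that class ranks in the top $k$. Define
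$$\widehat A_k=\frac{C_k(M)-C_k(M+1)}{n}.\tag{2}$$

## 4 SHARP PRECISION THRESHOLDS

**Theorem 4.1 (Certification and estimation).** *Let the batch $\mathcal B$ consist of $n$ independent rows from a common law. In (i) and (iii), this law is $B$-smooth and $C=C(N,B)$. In (ii) and (iv), it is $\mu_M$ for a regular $\mu$, and $n,M\to\infty$.*

***(i) Reconstruction.*** *The report determines $\mathcal B$ with probability at least $1-Cn^{N-1}/M$.*

***(ii) Full ambiguity.*** *Suppose $M=o(n^{N-1})$. For every $\nu\in\mathcal C(\mu)$ and $\varepsilon>0$, with probability tending to one, some batch $\mathcal B'$ has exactly the same report as $\mathcal B$ and satisfies*
$$\max_k|A_k(\mathcal B')-A_k(\nu)|\le\varepsilon.$$

***(iii) Estimation.*** *If $M\ge n^{N-2}$, then for every $k$,*
$$\mathbb E\big(\widehat A_k-A_k(\mathcal B)\big)^2\le Cn^{N-2}/M.$$

***(iv) No estimation.*** *Suppose $M=O(n^{N-2})$ and $2\le k<N$. Then $\underline A_k<\overline A_k$, and for every $\varepsilon>0$, every valid $I_n$ contains $[\underline A_k+\varepsilon,\overline A_k-\varepsilon]$ with probability tending to one. In particular, no estimator is consistent over smooth laws.*

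Table 1: **What the report supports at each resolution.**

| Resolution | Consistent estimation | Certified range |
|---|---|---|
| $1\ll M=O(n^{N-2})$ | Impossible | Spans the population interval |
| $n^{N-2}\ll M\ll n^{N-1}$ | Achieved by (2) | Spans the population interval |
| $M\gg n^{N-1}$ | Achieved by (2) | One point |

Parts (i) and (iii) are proved in Appendix A. The other two parts rest on the following construction.

**Trades and their graphs.** A *trade* is a pair of lists $V_0,V_1$, each of $r$ rows, with the same report. Matching equal entries in each column gives a bipartite multigraph $G$ on $V_0\sqcup V_1$, with edge set $\mathcal E$. The set $\partial a$ of edges at a vertex $a$ contains one edge for each class.

We blur the trade with zero-sum noise. Let $U_1,\dots,U_N$ be independent and uniform on $\{0,\dots,q-1\}$. Let $\kappa$ be the law of the cyclic differences $U_1-U_2,\dots,U_N-U_1$, listed in uniformly random order. For $i\in\{0,1\}$, let $\pi_i$ be the law on $\mathbb Z^{\mathcal E}$ under which the vectors $(u_e)_{e\in\partial a}$, $a\in V_i$, are independent with law $\kappa$.

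For $t\in\mathbb C$, put $\pi_t=(1-t)\pi_0+t\pi_1$. Let $Q_t$ be the image of $\pi_t^{\otimes m}$ under the map that retains only the histogram of the $m$ values on each edge.

**Proposition 4.2 (Complex mixtures).** *Fix $G$ and $0<t_0<1/2$, and let $m,q\to\infty$. There is $\delta>0$ such that, uniformly on $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[t_0,1-t_0])<\delta\}$,*
$$\|Q_t\|_1\le\begin{cases}e^{o(m)}&\text{if }q=o(m^{N-1}),\\ O(1)&\text{if }q=O(m^{N-2}).\end{cases}$$

To apply this, we take a trade leading from $\mu$ to $\nu$. The probability that no compatible batch resembles $\nu$ is a polynomial in $t$. Near $t=1$ it is exponentially small, because the sampled batch itself resembles $\nu$. The first bound forces it to be exponentially small near $t=0$ as well. The second bound similarly propagates probabilities that merely tend to zero. Appendix B gives the reduction, and Appendix C proves the proposition.

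### 4.1 Consequences for Shortlist Budgets

The budget of a batch at target $\tau$ is $\min\{j:A_j\ge\tau\}$. Let $b_{\rm possible}$ and $b_{\rm certified}$ be its smallest and largest values over batches with the given report. Let $E_k$ be the worst-case posterior ambiguity of Anonymous (2027), so that $E_2=1/5$, $E_3=17/76$, and $E_k\to1/4$.

**Corollary 4.3 (Budgets that can be estimated but not certified).** *Sample from $\mu_M$, with $\mu$ regular and $n^{N-2}\ll M\ll n^{N-1}$. Let $\tau\in(\underline A_k,\overline A_k)$ differ from every $A_j(\mu)$. With probability tending to one,*
$$b_{\rm possible}\le k<b_{\rm certified},$$
*while $\min\{j:\widehat A_j\ge\tau\}$ equals the true budget. Moreover, for every $k\ge2$ and $\varepsilon>0$, some regular posterior law in some dimension has $\overline A_k-\underline A_k\ge E_k-\varepsilon$.*

## 5 CONCLUSION

For a fixed number of classes, a per-class report needs about $(N-2)\log_2n$ bits per score to estimate coverage, and about $(N-1)\log_2n$ bits to certify it. Between these precisions, a wide certified range coexists with an accurate estimate.

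We have determined the orders of both thresholds. We have not described the certified range when $M\asymp n^{N-1}$, or shown that the rate in (iii) is optimal above its threshold. Part (ii) shows that the certified range contains the population interval in the limit, and we do not claim equality. Growing $N$ and floating-point grids remain open.

## REFERENCES

Anonymous. From per-class summaries to top-k decisions: Sharp information limits. Submitted to ICLR, 2027.

Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

B. Balle, J. Bell, A. Gascón, and K. Nissim. Improved summation from shuffling. arXiv:1909.11225, 2019.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

M. H. DeGroot, P. I. Feder, and P. K. Goel. Matchmaking. *Ann. Math. Statist.*, 42, 1971.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

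B. Ghazi, P. Manurangsi, R. Pagh, and A. Velingker. Private aggregation from fewer anonymous messages. In *EUROCRYPT*, 2020.

S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. In *FOCS*, 2006.

S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

M. Ledoux. A note on large deviations for Wiener chaos. In *Séminaire de Probabilités XXIV*, 1990.

W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 20, 1949.

A. Müyesser and A. Pokrovskiy. A random Hall–Paige conjecture. arXiv:2204.09666, 2022.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

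J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

L. Villani and D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.

## A RECONSTRUCTION AND ESTIMATION

Constants in this appendix depend only on $N$ and $B$.

### A.1 Proof of Theorem 4.1(i)

Suppose a different batch has the same report, and form the graph of this trade. Some component contains $j\ge2$ original rows, since otherwise the batches coincide. Indexing the new rows by their first-column entries gives at most $\binom nj(j!)^{N-1}\le(nj^{N-2})^j$ possible components of this size.

Fix one. Its $jN$ edge scores must sum to $M$ at each of its $2j$ vertices. The incidence matrix of a connected bipartite graph on $2j$ vertices has rank $2j-1$, so there are at most $(M+1)^{jN-2j+1}$ solutions. Each has probability at most $(NBM^{1-N})^j$. The component therefore occurs with probability at most $C^jM^{1-j}$.

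Put $\lambda=n^{N-1}/M$. Since $(N-2)j\ge N-1$, the failure probability is at most
$$\sum_{j=2}^nC^j\lambda^{j-1}n^{N-1}(j/n)^{(N-2)j}\le\sum_{j\ge2}C^jj^{N-1}\lambda^{j-1}.$$
This is $O(\lambda)$ for small $\lambda$. For other $\lambda$, the claim is trivial after enlarging $C$. □

### A.2 Proof of Theorem 4.1(iii)

For scores $x\in\mathbb Z^N$ and marks $b\in\{0,1\}^N$, let $H(x,b)$ indicate that exactly one class is marked and that it ranks in the top $k$. Put
$$\psi(x,b)=H(x,b)\big(\mathbf 1\{\textstyle\sum x_i=M\}-\mathbf 1\{\sum x_i=M+1\}\big).$$
Then $n\widehat A_k$ is the sum of $\psi$ over the $n^N$ selections of one row for each column. The constant selections contribute $nA_k(\mathcal B)$. We bound the second moment of the remaining sum.

**One selection.** For a nonempty proper set $S\subset[N]$, (1) shows that the law $P_S$ of the entries in $S$ satisfies
$$P_S\le CM^{-|S|},\qquad\sum_{x_S,b_S}|P_S(x_S+\mathbf e_i,b_S)-P_S(x_S,b_S)|\le B/M\quad(i\in S).$$
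In particular, a proper partial sum of a row takes any given value with probability at most $C/M$.

Fix a nonconstant selection and one row that it uses. Let $S$ be the columns taken from this row, and let $\bar\psi$ be the expectation of $\psi$ given all other rows. We claim that
$$\mathbb E|\psi|\le C/M,\qquad|\bar\psi|\le C/M,\qquad\mathbb E|\bar\psi|\le C/M^2.\tag{3}$$
The first two bounds follow from the partial-sum bound. For the third, shift a coordinate $i\in S$ in the negative part of $\psi$:
$$|\bar\psi|\le\sum_{x_S,b_S:\ \sum_{l=1}^N x_l=M}\Big(|H(x,b)-H(x+\mathbf e_i,b)|\,P_S(x_S,b_S)+|P_S(x_S,b_S)-P_S(x_S+\mathbf e_i,b_S)|\Big).$$
Now average over the entries outside $S$, whose point masses are at most $CM^{|S|-N}$. The first term vanishes unless $|x_i-x_l|\le1$ for some $l\ne i$. There are $O(M^{N-2})$ such points, each of weight $O(M^{-N})$. For the second term, the sum constraint holds with probability at most $C/M$ for each $x_S$, and the differences sum to at most $B/M$. This proves (3).

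**Two selections.** There are $O(n^N)$ pairs of nonconstant selections that together use at most $N$ rows. Each has $|\mathbb E\psi\psi'|\le C/M$.

In every other pair, each selection uses a row that the other does not. Integrating out these two rows gives $\mathbb E\psi\psi'=\mathbb E\bar\psi\bar\psi'$. By (3), this is $O(M^{-3})$. It is $O(M^{-4})$ when the selections share no row. Hence
$$n^2\,\mathbb E\big(\widehat A_k-A_k(\mathcal B)\big)^2\le C\Big(\frac{n^N}{M}+\frac{n^{2N-1}}{M^3}+\frac{n^{2N}}{M^4}\Big).$$
For $N\ge3$ and $M\ge n^{N-2}$, the first term dominates. □

## B FROM FINITE TRADES TO THE LOWER BOUNDS

### B.1 Approximating a compatible law by a trade

**Lemma B.1 (Moving one rank).** *For regular $\mu$ and $1\le j<N$, there is an absolutely continuous signed measure $\sigma_j$ with zero column marginals such that $\mu\pm\sigma_j\ge0$, $A_j(\sigma_j)>0$, and $A_i(\sigma_j)=0$ for $i\ne j$.*

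*Proof.* Choose an interior point $s$ with $s_1=s_2$, with exactly $j-1$ other coordinates above this value and the rest below it. Perturb its first three coordinates by a small multiple of
$$(1,0,-1),\quad(0,-1,1),\quad(-1,1,0),$$
giving these rows weight $+1$. Give weight $-1$ to the three opposite perturbations, and use label 1 throughout. The columns cancel. The label has rank $j$ in two positive rows and one negative row, and rank $j+1$ in the others. Convolve with much smaller zero-sum noise of bounded density, and scale down. □

For $2\le k<N$, both laws $\mu\pm\sigma_k$ belong to $\mathcal C(\mu)$. Thus $\underline A_k<\overline A_k$.

**Lemma B.2 (Finite trade).** *Let $\mu$ be regular, $\nu\in\mathcal C(\mu)$, and $0<\varepsilon<1/4$. At some resolution $K$ there is a trade $V_0,V_1$, with empirical laws $\alpha_0,\alpha_1$, such that:*

*(a) the coordinates of each row are at least 3 and differ pairwise by at least 3;*

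*(b) $|A_j(\alpha_1)-A_j(\nu)|<\varepsilon$ for all $j$;*

*(c) $\alpha_0(a,y)<(1+\varepsilon)K^{1-N}p(s,y)$ whenever $(a,y)\in V_0$, $s\in\Delta_N$, and $\|Ks-a\|_\infty\le2$.*

*Proof.* Put $\nu_\pm=(1-\varepsilon/2)\nu+(\varepsilon/2)(\mu\pm\sigma_1)$. These laws are tie-neutral and have the column marginals of $\mu$. Also $A_1(\nu_-)<A_1(\mu)<A_1(\nu_+)$. Apply the following random map to all three laws, keeping the label.

1. Replace $s$ by $s'=(1-\eta)s+\eta\mathbf 1/N$.
2. Round $Ls'$ systematically (Madow, 1949). With $U$ uniform on $[0,1)$, set $b_i=\lfloor L\sum_{l\le i}s'_l+U\rfloor-\lfloor L\sum_{l<i}s'_l+U\rfloor$.
3. Output $a=Rb+\omega$, at resolution $K=RL$. Here $\omega$ is independent and uniform among the zero-sum integer vectors with $\omega_1,\dots,\omega_{N-1}\in\{0,\dots,R-1\}$ whose pairwise differences are at distance at least 3 from $R\mathbb Z$.

The integer $b_i$ is the floor or ceiling of $Ls_i'$ and has mean $Ls_i'$. Its law therefore depends only on $s_i$, so the three images have equal column marginals. Property (a) holds for large $L$.

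For fixed $s$ and large $L$, the order of $a$ refines that of $s$, and ties are resolved independently of the label. By tie-neutrality and dominated convergence, all hit rates of the images tend to their original values as $L\to\infty$.

Let $\alpha_0$ be the image of $\mu$. There are $(1-O(1/R))R^{N-1}$ offsets, and $a$ determines $(b,\omega)$. Given $U$, the set of $s'$ rounded to $b$ has volume at most $L^{1-N}$. By regularity, the density of $(s',y)$ is at most $(1+O(\eta))p(s',y)$. It is supported where all $s_i'\ge\eta/N$, and $\log p$ is uniformly continuous near that set. Choosing $\eta$ small, then $R$ large, then $L$ large gives (c).

For large $L$, some convex combination $\alpha_1$ of the images of $\nu_\pm$ has $A_1(\alpha_1)=A_1(\alpha_0)$, and it satisfies (b). The conditions of equal marginals, equal $A_1$, and unit mass form a rational linear system. We may therefore replace $(\alpha_0,\alpha_1)$ by a nearby rational solution with the same supports. Clearing denominators gives the lists. □

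### B.2 Embedding the trade in the sample

Fix this trade and put $q=\lfloor M/K\rfloor$. For a vertex $a$ with label $y_a$, let $P^a$ be the law of
$$\big(qa+(M-qK)\mathbf e_1+u,\ y_a\big),\qquad u\sim\kappa.\tag{4}$$
By (a), for large $M$ this is a row with the same ranking as $a$. Its score vector $s$ satisfies $\|Ks-a\|_\infty\le2$. Let $\bar P_i$ be the average of $P^a$ over $V_i$, and put $\bar P_t=(1-t)\bar P_0+t\bar P_1$.

Modulo $q$, the noise is uniform on the zero-sum vectors. Hence the translates of $\kappa$ by $q$ times the zero-sum integer vectors add up to the constant $q^{1-N}$. Property (c) now gives $\bar P_0\le(1+\varepsilon+o(1))\mu_M$. Also $P^a\le C\mu_M$ for every $a$, because its support stays away from the boundary.

We can thus fix $0<t_0\le\varepsilon$ with $(1-2\varepsilon)\bar P_{t_0}\le(1-\varepsilon/2)\mu_M$ for large $M$. Define probability laws
$$P^\circ=\frac{\mu_M-(1-2\varepsilon)\bar P_{t_0}}{2\varepsilon}\ge\frac{\mu_M}4,\qquad P_t=(1-2\varepsilon)\bar P_t+2\varepsilon P^\circ.$$
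Then $P_{t_0}=\mu_M$. Translating the noise by $\mathbf e_i-\mathbf e_j$ amounts to adding one to some of the $U_l$, which changes its law by $O(1/q)$ in total variation. So every $P_t$, $0\le t\le1$, is $B$-smooth for a fixed $B$.

**The block model.** Let $m=\lfloor(1-2\varepsilon)n/r\rfloor$. Under $\mathbb P_t$, draw $n-rm$ rows from $P^\circ$, together with $m$ independent blocks. A block chooses $V_1$ with probability $t$ and $V_0$ otherwise. It then draws one row from $P^a$ for each $a$ in the chosen list.

Both lists have the same number of top-1 hits, and the endpoints of an edge have the same entry. Given the $n-rm$ extra rows, the report is therefore a function of the edge histograms of the noise. For any report event $\mathcal A$, it follows that $\mathbb P_t(\mathcal A)$ is a polynomial in $t$ satisfying
$$|\mathbb P_t(\mathcal A)|\le\|Q_t\|_1\qquad(t\in\mathbb C).\tag{5}$$

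**Lemma B.3 (Contiguity).** *For fixed $t\in(0,1)$, a sequence of report events has vanishing probability under $\mathbb P_t$ if and only if it does under $P_t^{\otimes n}$.*

*Proof.* Since $P^\circ\ge\mu_M/4$, it is a mixture giving a fixed positive weight to each $P^a$ and to one residual law. This assigns a type to every row. Given the counts of the $2r$ vertex types, the batch has the same law in both models.

Under $P_t^{\otimes n}$ the counts are multinomial. Under $\mathbb P_t$ they are a multinomial with $\Theta(n)$ trials plus an independent vector with fluctuations $O(\sqrt n)$. The means agree up to $O(1)$. By Stirling's formula, in both models each integer point within $D\sqrt n$ of the mean has probability between $c_Dn^{-r}$ and $Cn^{-r}$. By Chebyshev's inequality, the remaining mass is $O(D^{-2})$. Let $n\to\infty$ and then $D\to\infty$. □

### B.3 Proof of Theorem 4.1(ii) and (iv)

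Put $\Gamma=[1-2t_0,1-t_0]$, and take $\Omega$ from Proposition 4.2.

**Part (ii).** Let $\mathcal A_n$ be the event that no batch with the observed report has all its hit rates within $6\varepsilon$ of those of $\nu$. For $t\in\Gamma$, Hoeffding's inequality shows that at least $(1-3t_0)m$ blocks choose $V_1$, except with probability $e^{-cn}$. These blocks then contain at least a fraction $1-5\varepsilon$ of the rows. By Lemma B.2(b), the sampled batch itself has the required hit rates. Hence $\mathbb P_t(\mathcal A_n)\le e^{-cn}$ on $\Gamma$.

By (5) and Proposition 4.2, $|\mathbb P_t(\mathcal A_n)|\le e^{o(n)}$ on $\Omega$. Let $\omega_0>0$ be the harmonic measure of $\Gamma$ in $\Omega\setminus\Gamma$, seen from $t_0$. Subharmonicity of $\log|\mathbb P_t(\mathcal A_n)|$ gives
$$\mathbb P_{t_0}(\mathcal A_n)\le e^{-c\omega_0n+o(n)}\longrightarrow0.$$
Lemma B.3 transfers this convergence to $\mu_M^{\otimes n}$, and $\varepsilon$ is arbitrary.

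**Part (iv).** Let $\mathcal A_n$ be the event that $I_n$ has no point within $6\varepsilon$ of $A_k(\nu)$. For $t\in\Gamma$ we have $|A_k(P_t)-A_k(\nu)|\le5\varepsilon$. Validity and Lemma B.3 give $\mathbb P_t(\mathcal A_n)\to0$ on $\Gamma$.

These polynomials are now uniformly bounded on $\Omega$. By Vitali's theorem they tend to zero throughout $\Omega$, in particular at $t_0$. Apply Lemma B.3 again. Finally, take two laws $\nu$ whose coverages approach the two endpoints.

If an estimator were consistent, then an interval of any fixed radius around it would be valid. This contradicts $\underline A_k<\overline A_k$. □

### B.4 Proof of Corollary 4.3

The budget statements follow from parts (ii) and (iii) and the law of large numbers.

For the last statement, choose two compatible posterior laws whose top-$k$ gap exceeds $E_k-\varepsilon/2$. In both, shrink the scores toward the center by a factor $1-\eta$. Add independent zero-sum noise of size $\eta'\ll\eta$ with a Lipschitz density, mix in weight $\eta$ of the uniform law, and redraw labels from the scores.

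The results are regular posterior laws with equal column marginals. Their top-$k$ gap has changed by $O(\eta)$. Shrinking preserves equality of top-1 accuracies, so these differ by $O(\eta')$. Correct the second law by an $O(\eta')$ multiple of the measure $\sigma_1$ of the uniform posterior law. It stays nonnegative because $\eta'\ll\eta$, and it becomes compatible with the first law. □

## C PROOF OF THE COMPLEX-MIXTURE BOUND

Let $J=|\mathcal E|=rN$, and let $c_G$ be the number of components of $G$. Constants may depend on $G$ and $t_0$. In Section C.5 they may also depend on a bound for $q/m^{N-2}$.

### C.1 A Gaussian formula

Each coordinate of $\kappa$ has law $\xi(d)=(q-|d|)/q^2$ for $|d|<q$. Let $\mathcal H=L^2(\xi;\mathbb C)$. Associate with $f\in\mathcal H$ the Toeplitz matrix
$$[f]=\big(f(x-x')/q\big)_{0\le x,x'<q}.$$
This map is an isometry for the Hilbert–Schmidt norm, which we denote by $\|\cdot\|$. For $\chi_\theta(d)=e^{i\theta d}$, the matrix $[\chi_\theta]$ is a rank-one orthogonal projection.

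For $f\in\mathcal H^{\mathcal E}$ and $S\subseteq\partial a$, put $\kappa_S(f)=\mathbb E_\kappa\prod_{e\in S}f_e(u_e)$, and write $\kappa_a=\kappa_{\partial a}$. By the definition of $\kappa$,
$$\kappa_a(f)=\frac1{N!}\sum_{(e_1,\dots,e_N)}\operatorname{tr}\big([f_{e_1}]\cdots[f_{e_N}]\big),\tag{6}$$
where the sum is over the orderings of $\partial a$. The multilinear form of $\pi_t$ is
$$T_t(f)=(1-t)\prod_{a\in V_0}\kappa_a(f)+t\prod_{a\in V_1}\kappa_a(f).$$

Let $z$ be a standard complex Gaussian vector in $\mathcal H^{\mathcal E}$, so that $\mathbb E|z_e(d)|^2=1/\xi(d)$. Let $Q_*$ be the law of the edge histograms when all $Jm$ values are independent with law $\xi$. Summing over histograms $\mathbf n$, we have $T_t(z)^m=\sum_{\mathbf n}Q_t(\mathbf n)z^{\mathbf n}$. The monomials are orthogonal, with $\mathbb E|z^{\mathbf n}|^2=(m!)^J/Q_*(\mathbf n)$. Thus
$$Z_t:=\frac{\mathbb E|T_t(z)|^{2m}}{(m!)^J}=\sum_{\mathbf n}\frac{|Q_t(\mathbf n)|^2}{Q_*(\mathbf n)}.$$

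On the support of $Q_t$, the values in each component sum to zero. The characteristic function of $\xi$ lies between $0$ and $(1+cq^2\theta^2)^{-1}$ on $[-\pi,\pi]$. By Fourier inversion, each of these $c_G$ independent events has $Q_*$-probability at most $C/(q\sqrt m)$. Cauchy–Schwarz gives
$$\|Q_t\|_1^2\le C(q\sqrt m)^{-c_G}Z_t.\tag{7}$$

### C.2 Contraction for complex weights

**Lemma C.1 (Stability).** *There are $c,C,\delta_0>0$ with the following property. Let all $f_e$ be unit vectors, and put $\epsilon=\max_a(1-|\kappa_a(f)|)$. Then $\epsilon\ge0$, and:*

*(a) each component has a unit vector $\phi\in\mathbb C^q$ such that, on its edges, $[f_e]$ is within $C\sqrt\epsilon$ of a multiple of $\phi\phi^*$;*

*(b) $|T_t(f)|\le1-c\epsilon$ whenever $\operatorname{dist}(t,[t_0,1-t_0])\le\delta_0$.*

*Proof.* Write $F_e=[f_e]$. Since $N\ge3$,
$$|\operatorname{tr}(F_{e_1}\cdots F_{e_N})|\le\|F_{e_1}F_{e_2}\|\le\|F_{e_1}\|_{\rm op}\le1.$$
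So $|\kappa_a|\le1$, and each trace in (6) has modulus at least $1-N!\epsilon$. In particular, every $F_e$ has top singular value $1-O(\epsilon)$.

Let $l_e,r_e$ be its top left and right singular vectors. Then $F_e=l_er_e^*+O(\sqrt\epsilon)$. In trace norm, $F_e^*F_e=r_er_e^*+O(\epsilon)$ and $F_eF_e^*=l_el_e^*+O(\epsilon)$. For distinct edges at one vertex,
$$1-O(\epsilon)\le\|F_eF_{e'}\|^2=|r_e^*l_{e'}|^2+O(\epsilon).$$
Hence $r_e\sim l_{e'}$, where $\sim$ means equality up to a phase and an error $O(\sqrt\epsilon)$. Three distinct edges give $r_e\sim l_{e'}\sim r_{e''}\sim l_e$. All top singular vectors at a vertex therefore agree in this sense, and connectivity proves (a).

Write $F_e=w_e\phi\phi^*+Y_e$ with $\phi^*Y_e\phi=0$, so that $\|Y_e\|=O(\sqrt\epsilon)$. In (6), the terms containing exactly one $Y_e$ vanish. Thus $\kappa_a=\prod_{e\in\partial a}w_e+O(\epsilon)$. Every edge meets each side once, so both $T_0$ and $T_1$ equal $\prod_ew_e+O(\epsilon)$. For real $t'\in[t_0,1-t_0]$,
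$$|T_t|\le|T_{t'}|+|t-t'|\,|T_1-T_0|\le1-t_0\epsilon+C|t-t'|\epsilon.$$
This proves (b). □

### C.3 The subexponential bound

Put $\Lambda=C_0\log q$, where $C_0$ is a large constant.

**Lemma C.2 (Decomposition).** *One can write $z=g+h$ with $\Pr\{\|h\|^2>x\}\le e^{-x}$ for all $x\ge0$, such that $\|[g_e]\|_{\rm op}\le\Lambda$ for every $e$ and*
$$|\kappa_a(g+f)-\kappa_a(f)|\le C\sqrt q\,(1+\|f\|)+C\Lambda(\Lambda+\|f\|)^{N-1}\tag{8}$$
*for every vertex $a$ and every $f\in\mathcal H^{\mathcal E}$.*

*Proof.* We have $[z_e]=\sum_d\gamma_dD_d$. Here the $\gamma_d$ are standard complex Gaussians, and $D_d$ is the indicator of the $d$th diagonal divided by $\sqrt{q-|d|}$. Both $\sum D_dD_d^*$ and $\sum D_d^*D_d$ have operator norm at most $\sigma^2=2(1+\log q)$. A $q\times q$ series with real standard Gaussian coefficients and this variance bound has operator norm above $x$ with probability at most $2qe^{-x^2/(2\sigma^2)}$ (Tropp, 2012). Applying this to the real and imaginary parts gives $\|[z_e]\|_{\rm op}\le\Lambda$ with probability close to one.

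The map $X\mapsto\mathbb E[z_e]X[z_e]^*$ preserves diagonal matrices. It acts on their entries by the matrix
$$\mathsf K_{xx'}=\frac1{q-|x-x'|}\le\frac1{q-x+x'}+\frac1{q+x-x'}.$$
Each term on the right becomes a Hilbert matrix after reversing one index. Hilbert's inequality gives $\|\mathsf K\|_{\rm op}\le2\pi$. For distinct edges, therefore,
$$\mathbb E\big|\operatorname{tr}([z_{e_1}]\cdots[z_{e_N}])\big|^2\le\mathbb E\big\|[z_{e_1}]\cdots[z_{e_{N-1}}]\big\|^2=\mathbf 1^{\mathsf T}\mathsf K^{N-1}\mathbf 1\le Cq.$$

Let $\mathcal G$ be the closed set on which all the operator norms are at most $\Lambda$, and all these traces and products have size at most $C\sqrt q$. For large constants, it has probability at least $1/2$. Let $g$ be a measurably chosen nearest point of $\mathcal G$ to $z$. Gaussian isoperimetry (Borell, 1975) gives the tail bound for $h=z-g$.

To obtain (8), expand each trace. Terms with at most one factor $f$ contribute $C\sqrt q(1+\|f\|)$. A term with $j$ such factors, $2\le j<N$, is at most $\Lambda^{N-j}\|f\|^j$. □

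Suppose $q=o(m^{N-1})$, so that $\eta:=\sqrt{q/m^{N-1}}+\Lambda/\sqrt m\to0$. Put $W=\max(\|h\|^2,m)$. By (8), Lemma C.1(b), and the arithmetic–geometric mean inequality,
$$|T_t(z)|\le|T_t(h)|+C\eta W^{J/2},\qquad|T_t(h)|\le\prod_e\|h_e\|\le(W/J)^{J/2}.\tag{9}$$
The tail bound gives $\mathbb EW^{Jm}\le m^{Jm}+(Jm)!\le2(Jm)!$, because $J\ge3$. Also $(Jm)!\le J^{Jm}(m!)^J$. Consequently,
$$Z_t\le2(1+C\eta)^{2m}=e^{o(m)}.$$
With (7), this proves the first half of Proposition 4.2.

### C.4 Two facts about Toeplitz matrices

For the second half, we need the location of the near-maximizers of $T_t$ and the curvature there.

**Lemma C.3 (Rigidity).** *Let $q\to\infty$, and let $\phi\in\mathbb C^q$ be unit vectors such that $\phi\phi^*$ is within $o(1)$ of a Toeplitz matrix. Then $\min_\theta\|\phi\phi^*-[\chi_\theta]\|\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence with this property. Principal submatrices of a Toeplitz matrix on intervals of equal length coincide. The restrictions of $\phi$ to two such intervals therefore agree up to a phase and a uniform error $o(1)$. Partitioning into short equal intervals shows that $\|\phi|_I\|^2=|I|/q+o(1)$, uniformly over intervals $I$.

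Extend $\phi$ by zero. Its autocorrelation at lag $d$ has modulus $1-|d|/q+o(1)$ for $|d|<q$. By Parseval's identity,
$$\max_\theta|\hat\phi(\theta)|^2\ge\frac1{2\pi}\int_{-\pi}^{\pi}|\hat\phi|^4=(2/3+o(1))q.$$
After modulation, we may assume $|\sum_x\phi(x)|\ge\sqrt{q/2}$.

For $0\le d\le q$ there is a phase $c_d$ with $\|\phi(\cdot+d)-c_d\phi\|\le C\sqrt{d/q}+o(1)$. Summing the coordinates of this difference and applying Cauchy–Schwarz bounds $|1-c_d|$ by a quantity of the same form. Hence
$$\|\phi(\cdot+d)-\phi\|\le C\sqrt{d/q}+o(1).$$
By the Kolmogorov–Riesz theorem, a subsequence of the step functions $\sqrt q\,\phi(\lfloor qx\rfloor)$ converges in $L^2[0,1]$ to a unit vector $\Phi$.

For each $s\in(0,1)$, the limit satisfies $\Phi(x+s)=c(s)\Phi(x)$ almost everywhere on $(0,1-s)$, with $|c(s)|=1$. Pair this identity with a smooth compactly supported function not orthogonal to $\Phi$. This shows that $c$ has a right derivative at $0$, necessarily imaginary. Then $\Phi'=c'(0)\Phi$ as distributions, so $\Phi(x)$ is a multiple of $e^{i\omega x}$ for some real $\omega$. Take $\theta=\omega/q$. □

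**Lemma C.4 (Pair spectrum).** *The bilinear form $\beta(f,f')=\mathbb Ef(U_1-U_2)f'(U_2-U_3)$ is real and symmetric. On mean-zero functions, it has eigenvalue $-1/2$ at the normalized linear function $\ell$. For large $q$, its other eigenvalues on this space have modulus at most $1/3$, and their moduli sum to at most one.*

*Proof.* Put $(\mathsf Sf)(x)=\mathbb Ef(x-U_1)$, viewed in $L^2$ of the uniform law, and $(\mathsf Rf)(d)=f(-d)$. Conditioning on $U_2$ shows that $\beta$ is represented by $\mathsf S^*\mathsf S\mathsf R$. By reflection symmetry, $\mathsf R$ commutes with $\mathsf S^*\mathsf S$. So $\beta$ is symmetric, and the moduli of its eigenvalues sum to $\operatorname{tr}\mathsf S^*\mathsf S=(2q-1)/q$. Their signed sum is
$$\sum_d\frac{\Pr\{U_1-U_2=U_2-U_3=d\}}{\xi(d)}=\frac1q\sum_{|d|<q}\frac{(q-2|d|)_+}{q-|d|}\longrightarrow2-2\log2.$$
In the limit, the positive eigenvalues therefore sum to $2-\log2$, and the negative ones to $-\log2$.

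Constants have eigenvalue $1$. The function $\ell$ has eigenvalue $-1/2$, because $\mathbb E[U_2-U_3\mid U_1-U_2=d]=-d/2$. The remaining positive and negative totals tend in modulus to $1-\log2$ and $\log2-1/2$. Both are below $1/3$. □

### C.5 The bounded regime

Assume $q=O(m^{N-2})$. By (7), it suffices to show that $Z_t\le C(q\sqrt m)^{c_G}$. We choose $\delta\le\delta_0$ small, then $\zeta$ small in terms of $\delta$, then $m$ large. Write $o_\zeta(1)$ for quantities that vanish when $m\to\infty$ and then $\zeta\to0$.

**Step 1: localization.** Consider the event
$$\big|\|h\|^2/(Jm)-1\big|\le\zeta,\qquad|T_t(h)|\ge(1-\zeta)(W/J)^{J/2}.\tag{10}$$
The function $x^{Jm}e^{-x}$ peaks at $x=Jm$. Summing the tail bound of Lemma C.2 over unit intervals shows that failure of the first condition contributes at most $e^{-c_\zeta m}(Jm)!$ to $\mathbb EW^{Jm}$. By (9), failure of the second contributes at most $2(1-\zeta+C\eta)^{2m}$ to $Z_t$. The complement of (10) therefore contributes $o(1)$ to $Z_t$.

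On (10), both inequalities for $T_t(h)$ in (9) are nearly equalities. Thus $\|h_e\|^2=m(1+o_\zeta(1))$, and the normalized vectors have $\epsilon=O(\zeta)$ in Lemma C.1. By Lemmas C.1(a) and C.3, each component has a frequency $\theta$ such that, on its edges,
$$\|h_e/\sqrt m-c_e\chi_\theta\|=o_\zeta(1),\qquad|c_e|=1.\tag{11}$$

**Step 2: fixing the frequencies.** Choose a root edge $o$ in each component. Let $\theta^*$ maximize $F(\vartheta)=|\langle z_o,\chi_\vartheta\rangle|^2$, and round it to a point $\theta'$ on a fixed grid of mesh $\Theta(1/(q\sqrt m))$. We have $|\langle g_e,\chi_\vartheta\rangle|\le\Lambda$ and $\langle\chi_\theta,\chi_\vartheta\rangle\ge0$. Hence (11) implies $\|\chi_{\theta^*}-\chi_\theta\|=o_\zeta(1)$, and (11) also holds at $\theta'$.

The real trigonometric polynomial $F$ has degree below $2q$, and $F'(\theta^*)=0$. Bernstein's inequality for $F''$ gives
$$|F'(\theta')|\le CqF(\theta^*)/\sqrt m.\tag{12}$$

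Multiplying every vector in a component by $\chi_{-\theta'}$ conjugates its matrices by one diagonal unitary. This preserves the Gaussian law, $T_t$, and the bounds in Lemma C.2. We may therefore take every $\theta'=0$, at the cost of a factor $C(q\sqrt m)^{c_G}$ for the number of grid choices.

Write $z_e=w_e\mathbf 1+v_e$, with $v_e$ of mean zero. Then $v=g+f$, where $f_e=h_e-w_e\mathbf 1$. For $S\subseteq\partial a$,
$$|\kappa_S(v)|\le C(\Lambda+\|f\|)^{|S|}+C\sqrt q\,(1+\|f\|)\mathbf 1\{|S|=N\}.\tag{13}$$
For $|S|=N$, this follows from (8). Otherwise each trace contains the rank-one projection $[\mathbf 1]$, so operator norms suffice.

By (11), $\|f\|=o_\zeta(1)\sqrt m$. Direct differentiation also gives
$$F'(0)=2|w_o|^2\sqrt{(q^2-1)/6}\ \operatorname{Im}\big(\langle v_o,\ell\rangle/w_o\big).$$
Together with (12) and (13), these facts place $z$ in the event $\mathcal L$ defined by
$$\big||w_e|^2/m-1\big|\le\delta,\qquad|\kappa_S(v)|\le\delta m^{|S|/2},\qquad\big|\operatorname{Im}(\langle v_o,\ell\rangle/w_o)\big|\le C/\sqrt m,$$
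for all edges $e$, all sets $S\subseteq\partial a$ with $|S|\ge2$, and all roots $o$.

The vectors $w$ and $v$ are independent, and $\mathbb E\prod_e|w_e|^{2m}=(m!)^J$. By multilinearity, it remains to prove, uniformly in $w$, that
$$\mathbb E_v\big[|T_t(\mathbf 1+v/w)|^{2m};\ \mathcal L\big]\le C.\tag{14}$$
Since the law of each $v_e$ is invariant under phases, we may take all $w_e>0$.

**Step 3: expansion.** Let $t'\in[t_0,1-t_0]$ be within $\delta$ of $t$. Put $\lambda_a=1-t'$ on $V_0$ and $\lambda_a=t'$ on $V_1$. Because the $v_e$ have mean zero,
$$\kappa_a(\mathbf 1+v/w)=1+\sum_{S\subseteq\partial a,\ |S|\ge2}\kappa_S(v/w).$$
On $\mathcal L$ each summand is $O(\delta)$. Expanding $|T_t|^2$ and using $1+x\le e^x$ gives
$$|T_t(\mathbf 1+v/w)|^{2m}\le\exp\Big(\Psi(v)+C\delta\sum_{|S|=2}|\kappa_S(v)|+C\sum_{|S|\ge3}X_S\Big),\tag{15}$$
where the sums run over all vertices and
$$X_S=m^{1-|S|/2}|\kappa_S(v)|,\qquad\Psi(v)=2\operatorname{Re}\sum_a\lambda_a\sum_{S\subseteq\partial a,\ |S|=2}\kappa_S(v).$$

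**Step 4: the quadratic terms.** Two cyclic differences are adjacent with probability $2/(N-1)$ and are otherwise independent. Thus $\kappa_{\{e,e'\}}(v)=\frac2{N-1}\beta(v_e,v_{e'})$.

Define $\mathsf W_{ee'}=\sum_{a:\,e,e'\in\partial a}\lambda_a/(N-1)$ for $e\ne e'$, with zero diagonal. This matrix is symmetric and stochastic, and $\mathsf W+I/(N-1)$ is positive semidefinite. Its spectrum therefore lies in $[-1/2,1]$. Its fixed vectors are exactly those constant on each component.

Expand the $v_e$ in a real orthonormal eigenbasis of $\beta$, with eigenvalues $b_j$ and first vector $\ell$. Write the coefficient vectors as $\mathbf x_j+i\mathbf y_j\in\mathbb C^{\mathcal E}$. Then
$$\Psi=\sum_j2b_j\big(\mathbf x_j^{\mathsf T}\mathsf W\mathbf x_j-\mathbf y_j^{\mathsf T}\mathsf W\mathbf y_j\big).$$
By Lemma C.4, this form has bounded trace norm. Its eigenvalues are at most $2/3$, except on the block $\mathbf y_1$, where its matrix is $\mathsf W$.

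Put $\Psi'=\Psi-\sum_{\text{roots }o}\mathbf y_1(o)^2$. The last condition in $\mathcal L$ gives $\Psi\le\Psi'+C$. No nonzero fixed vector of $\mathsf W$ vanishes at every root. Hence the eigenvalues $\rho_i$ of $\Psi'$ are at most $1-c$, uniformly in $q$ and $t'$. For some $p_0>1$ independent of $\delta$, it follows that
$$\mathbb Ee^{p_0\Psi'}=\prod_i(1-p_0\rho_i)^{-1/2}\le C.$$

By Hölder's inequality in (15), it now suffices to bound
$$\mathbb Ee^{C_1\delta|\kappa_S(v)|}\quad(|S|=2),\qquad\mathbb E\big[e^{C_1X_S};\ X_S\le\delta m\big]\quad(|S|\ge3),$$
where $C_1$ does not depend on $\delta$. The first expectation is bounded for small $\delta$, because the real and imaginary parts of $\kappa_S(v)$ are Gaussian quadratic forms of bounded trace norm.

**Step 5: the higher terms.** The second expectation involves only the unconditional law of $v$. In (13), $\|f\|\le\|h\|+\|w\|\le C\sqrt x$ with probability at least $1-Ce^{-x}$, for $x\ge1$. Since $q=O(m^{N-2})$ and $|S|\ge3$,
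$$\Pr\big\{X_S>C(\sqrt x+x^{3/2}/\sqrt m)\big\}\le Ce^{-x}\qquad(1\le x\le m).$$
Take $x=2C_1s$ with $s_0\le s\le\delta m$. If $\delta$ is small and $s_0$ is a large constant, the threshold on the left is below $s$. Hence $\Pr\{X_S>s\}\le Ce^{-2C_1s}$ throughout this range. Integrating bounds the second expectation.

This proves (14), so $Z_t\le C(q\sqrt m)^{c_G}$ uniformly on $\Omega$. With (7), it completes the proofs of Proposition 4.2 and Theorem 4.1. □
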